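# Exact Density Steering for Nonlinear Underactuated Diffusions with Channel Mismatch: When the Control-affine Schrödinger Bridge Problem Has a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control-affine Schrödinger bridge problem asks for the cheapest feedback that takes a diffusion from one probability density to another. Recent work on computing this feedback under input and noise channel mismatch presupposes that the two densities can be joined. We determine when a nonlinear system with nondegenerate noise can join all densities. Every density can be steered exactly to every other, over every horizon, if and only if each bounded function that is conserved by the input fields, and whose image under the generator is bounded above, is constant. The same test decides whether the bridge problem is feasible for a dense set of endpoints. We then give a bracket condition under which the problem has a unique optimal feedback for all regular endpoints, including all finite Gaussian mixtures. It covers strict-feedback systems, the unicycle with inertia, and the rigid body with two torques. Finally, we prove that every underactuated system has positive Hölder continuous targets that cannot be reached with finite mean energy.

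## I. Introduction

This paper is about the existence of solutions to the control-affine Schrödinger bridge problem (CASBP) [1], [2]. Given a horizon $T>0$ and probability density functions (PDFs) $\rho_0,\rho_1$ on $\mathbb R^n$, the problem is

$$\text{minimize}\quad \mathbb E\int_0^T\Big(q(x_t)+\tfrac12|u_t|^2\Big)dt \tag{1a}$$

$$\text{subject to}\quad dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sigma(x_t)\,dw_t, \tag{1b}$$

$$x_0\sim\rho_0,\qquad x_T\sim\rho_1. \tag{1c}$$

Here $u_t\in\mathbb R^m$, $w$ is a standard Wiener process, and $f,g,\sigma$ are smooth and time-invariant. Write $\Sigma:=\sigma\sigma^\top$, and let

$$L:=\langle f,\nabla\rangle+\tfrac12\langle\Sigma,\mathrm{Hess}\rangle$$

be the generator of the uncontrolled process. The following assumptions hold throughout, with constants $c_i>0$.

- **A1 (Non-explosion).** There is a smooth $V\ge1+|x|$ with $LV\le c_1V$, $|\sigma^\top\nabla V|\le c_1V$ and $|g^\top\nabla V|\le c_1$.
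- **A2 (Nondegenerate noise).** $\Sigma\succeq c_2I$.
- **A3 (Bounded input coefficient).** $|g|\le c_3$.

The state cost is continuous, with $0\le q\le c_4V^2$. If $f$ and $\sigma$ grow at most linearly, as in [1], then $V=2\sqrt{1+|x|^2}$ satisfies A1.

#### Channel mismatch

We assume no relation between $gg^\top$ and $\Sigma$. Our main interest is the underactuated case $m<n$, where A2 forces a mismatch: the noise smooths the density in directions along which the input cannot push.

#### Related works

Bondar, Eldesoukey, Chen and Halder [1] proposed a Sinkhorn recursion with memory for the mismatched CASBP. They proved its local stability near a fixed point whose existence is assumed.

With matched channels, (1) is an entropy minimization, and feasibility is a condition on the uncontrolled transition kernel [3]. This approach extends to degenerate noise aligned with bracket-generating inputs [4]. It does not apply to an underactuated system satisfying A2, because a general change of measure requires drifts outside the range of $g$.

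For mismatched channels, Chen, Georgiou and Pavon [5, Theorem 3] showed that a controllable linear system can be steered between any two nondegenerate Gaussians. Duprez and Lissy [6, Theorem 1.2] proved local controllability to trajectories for a Fokker–Planck equation with constant $g$ and isotropic noise on a bounded domain, under a sufficient rank condition. Elamvazhuthi [7] related the controllability of driftless, noise-free systems to the invertibility of a sub-Laplacian. We know of no earlier characterization of global density steering for nonlinear systems with drift and mismatched noise.

#### Motivation

No algorithm can solve (1) unless the constraints can be met. Finite second moments of the endpoints, which is what [1] requires, turn out to be insufficient for every underactuated system. Nor does the noise-free dynamics settle the matter. We give one example in which noise makes fast steering possible, and another in which it makes steering with finite mean energy impossible.

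#### Connections with barrier certificates and geometric control

Our test is a duality between reachability and supersolutions. It is in the spirit of Vinter's description of reachable sets [8], Rost's theorem on stopping distributions [9], and stochastic barrier certificates [10]. Our bracket condition adapts the saturation method of Jurdjevic and Kupka [11] (see also [12]) by adding a requirement on the noise. Correcting a residual over a sequence of shrinking time intervals is an idea familiar from Lebeau and Robbiano [13].

#### Contributions

Call a bounded function $H$ a *barrier* if $g^\top\nabla H=0$ and $LH\le1$ in the sense of distributions.

- We prove that exact steering between all PDFs over all horizons is possible if and only if every barrier is constant (Theorem 1).
- Under a bracket condition and polynomial growth of the data, we prove that the CASBP has a unique optimal feedback for every regular target (Theorem 2).
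- We prove that some regularity of the target is needed for every underactuated system (Theorem 3).

**Table I. Which densities can be joined over every horizon**

| Requirement on the control | Endpoints | Answer |
|---|---|---|
| Finite energy on almost every path | all pairs of PDFs | if and only if all barriers are constant |
| Finite mean cost | an $L^1$-dense set of pairs | if and only if all barriers are constant |
| Finite mean cost | all regular pairs | yes, under the bracket condition |
| Finite mean cost | all positive Hölder pairs with Gaussian tails | never, if $m<n$ |

#### Organization

Sec. II collects estimates and quoted results. Sec. III proves the barrier test. Sec. IV treats finite mean cost and optimal feedback. Sec. V gives examples, and Sec. VI concludes.

## II. Preliminaries

### A. Controlled Processes and Moments

A *controlled process* is a weak solution of (1b) with $u$ progressively measurable and $\int_0^T|u_t|^2dt<\infty$ almost surely. The control may use auxiliary randomness. To *coast* means to apply $u=0$.

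We identify PDFs with the laws they define. For a signed measure $\mu$, put $\|\mu\|_p:=\int V^p\,d|\mu|$, so that $\|\cdot\|_0$ is the total variation norm. Constants $C$ may change from line to line.

**Lemma 1 (Moments).** (i) If $p\ge1$, $\tau\le T$ is a stopping time, and $\int_0^\tau|u_t|dt\le U$ for a constant $U$, then
$$\mathbb E\,V(x_\tau)^p\le e^{C_pT}\,\mathbb E\,(V(x_0)+c_1U)^p .$$
In particular, bounded controls do not cause explosion.

(ii) For every controlled process and $t\le T$,
$$\mathbb E\,V(x_t)^2\le e^{CT}\Big(\mathbb E\,V(x_0)^2+\mathbb E\int_0^T|u_s|^2ds\Big).$$

*Proof.* Up to time $\tau$, the process $Y_t:=V(x_t)+c_1(U-\int_0^t|u_s|ds)$ dominates $V(x_t)$. By A1, its drift and the norm of its diffusion coefficient are at most $c_1Y_t$. Thus $e^{-C_pt}Y_t^p$ is a supermartingale, which gives (i). The drift of $V(x_t)^2$ is at most $CV(x_t)^2+|u_t|^2$, which gives (ii). ∎

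### B. Transition Kernels

For a constant input $c\in\mathbb R^m$, let $P_t^c$ be the semigroup generated by $L_c:=L+\langle gc,\nabla\rangle$, and let $P_t:=P_t^0$. We write $\mu P_t$ for the action on measures and $L_c^*$ for the formal adjoint.

By classical parabolic theory [14], $P_t^c(x,\cdot)$ has a density for $t>0$. For bounded Borel $\phi$, the function $P_t^c\phi(x)$ is smooth on $t>0$ and satisfies $\partial_tP_t^c\phi=L_cP_t^c\phi$. Integration by parts gives

$$\varrho P_t-\varrho=\int_0^t(L^*\varrho)P_s\,ds,\qquad \varrho\in C_c^\infty. \tag{2}$$

Since $C_c^\infty$ is dense in $L^1$, it follows that

$$\lim_{t\downarrow0}\|\varrho P_t-\varrho\|_0=0,\qquad\varrho\in L^1. \tag{3}$$

Lemma 1 also gives $\|\mu P_t\|_p\le e^{C_pt}\|\mu\|_p$.

A smooth map is *tame* if it and each of its derivatives grow at most polynomially. The next assumption is used only where stated.

- **A4 (Polynomial growth).** $f,g,\sigma,V$ are tame.

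**Lemma 2 (Continuity of the kernel).** The map $(t,x)\mapsto P_t(x,\cdot)$ is continuous in $\|\cdot\|_0$ on $t>0$. Under A4, there are $C,N_0$ such that for all $y,z$ and $0\le\tau<h\le1$,

$$\|P_{h-\tau}(z,\cdot)-P_h(y,\cdot)\|_0\le C\,V(y)^{N_0}\,\frac{|z-y|+\tau}{h}. \tag{4}$$

*Proof.* Interior Schauder estimates [14] bound the space and time derivatives of $P_t\phi$ locally, uniformly over $|\phi|\le1$. This gives continuity.

Under A4, put $r:=c\sqrt h\,V(y)^{-N}$ and change variables by $x=y+r\Sigma(y)^{1/2}x'$, $t=h+r^2t'$. Take $c$ small and $N$ large, independently of $y,h$. On the cylinder $\{-1<t'\le0,\ |x'|<1\}$, the diffusion tensor then lies between $I/2$ and $2I$, and the coefficients are uniformly bounded in $C^1$. On the cylinder of half the size, the Schauder estimate gives
$$|P_{h-\tau}\phi(z)-P_h\phi(y)|\le C\big(|z-y|/r+\tau/r^2\big).$$
Outside that cylinder, the inequality follows from $|\phi|\le1$. ∎

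### C. Markovian Projection and Relative Entropy

**Lemma 3 (Markovian projection).** Suppose $u$ is bounded on $[0,T']$ for each $T'<T$. Then the feedback $\bar u(t,x):=\mathbb E[u_t\mid x_t=x]$ produces the same state law as $u$ at every $t<T$.

*Proof.* We use [15, Corollary 3.7]. It states that an Itô process whose drift and diffusion tensor are integrable in $(t,\omega)$ has the same time marginals as a weak solution of the equation obtained by conditioning these coefficients on the current state.

To obtain integrability, choose a smooth $\chi>0$ such that $\Psi(x):=\chi(x)(1,x)$ tends to $0$ at infinity and $L\Psi$, $(D\Psi)g$, $(D\Psi)\sigma$ are bounded. A locally finite sum of bump functions with small enough weights will do. Apply the quoted result to $\Psi(x_t)$.

The resulting continuous process stays in the closed set $\Psi(\mathbb R^n)\cup\{0\}$. Until it hits $0$, its preimage solves (1b) with feedback $\bar u$. By Lemma 1 it never hits $0$. The closed-loop law is unique by Girsanov's theorem. ∎

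Let $\mathbb Q$ be the path law of the uncontrolled process started from $\rho_0$. Under $\mathbb Q$,
$$B_t:=\int_0^t\Sigma(x_s)^{-1/2}\big(dx_s-f(x_s)ds\big)$$
is a Wiener process.

**Lemma 4 (Föllmer; see [16]).** A path law $\mathbb P$ with initial law $\rho_0$ has $D_{\rm KL}(\mathbb P\|\mathbb Q)<\infty$ if and only if $B-\int\theta\,dt$ is a $\mathbb P$-Wiener process for some path-adapted $\theta$ with $\mathbb E_{\mathbb P}\int|\theta|^2dt<\infty$. In that case $D_{\rm KL}(\mathbb P\|\mathbb Q)=\frac12\mathbb E_{\mathbb P}\int|\theta|^2dt$. The density process $Z$ is continuous and satisfies $dZ=Z\langle\theta,dB\rangle$ until it hits zero, where it stays.

## III. A Necessary and Sufficient Condition for Exact Steering

**Definition 1 (Barrier).** A bounded Borel function $H:\mathbb R^n\to\mathbb R$ is a *barrier* if, in the sense of distributions,

$$g^\top\nabla H=0,\qquad LH\le1. \tag{5}$$

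We call $H$ constant if it is constant almost everywhere.

Sec. III-A shows that a nonconstant barrier limits the speed of steering. Sec. III-B shows that points can be steered approximately when there is no such barrier. Sec. III-C removes the approximation error, and Sec. III-D combines these results.

### A. Barriers Limit the Speed of Steering

**Proposition 1.** If $H$ is a barrier and $x_0$ has a density, then every controlled process satisfies

$$\mathbb E\,H(x_T)\le\mathbb E\,H(x_0)+T. \tag{6}$$

*Proof.* We may assume $H\ge0$. Since $H$ need not be smooth, we proceed in three steps.

*Constant inputs.* By (5), $\int HL_c^*\zeta\le\int\zeta$ for all $c$ and all $0\le\zeta\in C_c^\infty$. Take $0\le\eta\in C_c^\infty$ and an open ball $D$ containing its support. Let $r$ solve $\partial_tr=L_c^*r$ in $D$, with $r_0=\eta$ and zero boundary values. This is the density of the process killed on leaving $D$.

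Let $\Phi$ be smooth and convex, with $\Phi=0$ on $(-\infty,\varepsilon]$ and $\Phi'=1$ on $[2\varepsilon,\infty)$. Then $\Phi(r_t)\in C_c^\infty(D)$, $0\le\Phi(r)\le r$, and $|\Phi(r)-r\Phi'(r)|\le2\varepsilon$. The chain rule and convexity give
$$\partial_t\Phi(r)\le L_c^*\Phi(r)+C\varepsilon\quad\text{in }D.$$
Multiply by $H$, integrate, and let $\varepsilon\downarrow0$. This yields $\int Hr_t\le\int\eta\,(H+t)$. Letting $D\uparrow\mathbb R^n$ shows that $P_t^cH\le H+t$ almost everywhere.

*Simple controls.* Suppose $u$ is adapted, takes finitely many values, and switches at finitely many deterministic times. The state has a density at each switching time. Successive conditioning therefore gives (6).

*General controls.* Switching the control off when its energy reaches a large level changes the process on an event of small probability. We may thus assume that $\int|u|^2dt$ is bounded. Choose simple controls $u^k\to u$ in $L^2(dt\otimes\mathbb P)$. Let $\mathbb P^k$ have as its density the stochastic exponential of
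$$\int\big\langle\sigma^\top\Sigma^{-1}g\,(u^k-u),\,dw\big\rangle .$$
Under $\mathbb P^k$, the process $x$ has control $u^k$ and the same initial law. By A2 and A3,
$$D_{\rm KL}(\mathbb P\|\mathbb P^k)\le C\,\mathbb E\int|u^k-u|^2dt\to0.$$
By Pinsker's inequality $\mathbb P^k\to\mathbb P$ in total variation, so (6) passes to the limit. ∎

### B. Approximate Steering in the Absence of Barriers

A *maneuver* is a control together with a stopping time $\tau$, its duration. Both depend measurably on the initial state, the noise, and any parameters. Consider the following property.

**(P)** For every $y\in\mathbb R^n$, compact $D\subset\mathbb R^n$ and $\delta>0$, some maneuver with bounded control satisfies
$$\mathbb P_x\big(\tau\le\delta,\ |x_\tau-y|\le\delta\big)\ge1-\delta\qquad\forall x\in D.$$

**Proposition 2.** If every barrier is constant, then (P) holds.

*Proof.* The strategy is to show that the best discounted chance of reaching $y$ is itself a barrier.

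Take a continuous $\psi$ with values in $[0,1]$ that equals $1$ near $y$ and vanishes where $|x-y|\ge\delta$. Let $\mathcal V$ be the smallest family containing $\psi$ that is closed under pairwise maxima and under the maps
$$\phi\mapsto e^{-t}P_t^c\phi,\qquad t>0,\ c\in\mathbb R^m.$$
By induction, each $\phi\in\mathcal V$ is continuous and has the form
$$\phi(x)=\mathbb E_x\big[e^{-\tau}\psi(x_\tau)\big]$$
for a maneuver with bounded control and bounded duration. Indeed, a maximum selects one of two maneuvers according to $x$. The other operation applies $c$ for time $t$ before starting a maneuver.

Put $H:=\sup_{\phi\in\mathcal V}\phi$. This function is lower semicontinuous, with values in $[0,1]$. By the Lindelöf property and closure under maxima, there are $\phi_k\in\mathcal V$ with $\phi_k\uparrow H$. Monotone convergence gives

$$P_t^cH\le e^tH. \tag{7}$$

Together with lower semicontinuity, (7) implies $P_t^cH\to H$ pointwise as $t\downarrow0$. For $0\le\zeta\in C_c^\infty$,
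$$\frac1t\int_0^t\!\!\int(P_s^cH)\,L_c^*\zeta\,dx\,ds=\frac1t\int\zeta\,(P_t^cH-H)\le\frac{e^t-1}{t}\int\zeta .$$
Letting $t\downarrow0$ gives $LH+\langle c,g^\top\nabla H\rangle\le1$ in distributions. Since $c$ is arbitrary, $H$ is a barrier.

Now $H=1$ near $y$, so $H=1$ almost everywhere. By (7), $H\ge e^{-t}P_tH=e^{-t}$ everywhere for all $t>0$, and hence $H\equiv1$. Dini's theorem shows that $\phi_k\to1$ uniformly on $D$. For the maneuver associated with $\phi_k$, the event in (P) fails with probability at most $(1-\phi_k(x))/(1-e^{-\delta})$. ∎

**Proposition 3.** Assume (P). For all laws $\alpha,\beta$ and all $h,\varepsilon>0$, a bounded control on $[0,h]$ steers $\alpha$ to a PDF $\gamma$ with $\|\gamma-\beta P_h\|_0\le\varepsilon$.

*Proof.* By Lemma 2, we may assume that $\beta$ has finite support. Draw $y\sim\beta$ independently of $x_0$. Run the maneuver in (P), with $\delta<h$, until time $\tau':=\tau\wedge\delta$, and then coast. The strong Markov property gives
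$$\gamma-\beta P_h=\mathbb E\big[P_{h-\tau'}(x_{\tau'},\cdot)-P_h(y,\cdot)\big].$$
By Lemma 2, its norm is at most $\varepsilon$ when $\alpha(D)$ is close to $1$ and $\delta$ is small. ∎

### C. A Correction Recursion

To make the steering exact, we repeatedly act on the misplaced part of the population and let the rest coast.

Fix times $0=t_0<t_1<\cdots$ increasing to $T$, and put $h_j:=t_{j+1}-t_j$. Fix also reference laws $\nu_j$. Suppose the process has been built up to time $t_j$, where its law is $\mu_j$.

1. Write the Jordan decomposition $\mu_j-\nu_j=\pi_j(\alpha_j-\beta_j)$. Here $\alpha_j,\beta_j$ are mutually singular laws and $\pi_j=\frac12\|\mu_j-\nu_j\|_0$.
2. Flag the path with probability $\frac{d(\pi_j\alpha_j)}{d\mu_j}(x_{t_j})$. This is possible because $\pi_j\alpha_j\le\mu_j$.
3. On $[t_j,t_{j+1})$, let unflagged paths coast. Flagged paths start with conditional law $\alpha_j$. Apply to them a chosen control, and call their resulting conditional law $\gamma_j$.

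If $\pi_j=0$, all paths coast.

**Proposition 4.** The recursion satisfies

$$\mu_{j+1}-\nu_{j+1}=(\nu_jP_{h_j}-\nu_{j+1})+\pi_j(\gamma_j-\beta_jP_{h_j}). \tag{8}$$

If $\sum_j\pi_j<\infty$ and $\|\nu_j-\rho_1\|_0\to0$, it defines a controlled process on $[0,T]$ with $x_T\sim\rho_1$.

*Proof.* We have $\mu_{j+1}=(\mu_j-\pi_j\alpha_j)P_{h_j}+\pi_j\gamma_j$ and $\mu_j-\pi_j\alpha_j=\nu_j-\pi_j\beta_j$. This proves (8).

A flag occurs at stage $j$ with probability $\pi_j$. By the Borel–Cantelli lemma, almost every path is flagged finitely often. Such a path has finite energy, and from some $t_j$ onward it agrees with the uncontrolled solution started at $(t_j,x_{t_j})$. Almost surely none of these countably many solutions explodes. Hence the path extends continuously to $T$, and the law of $x_T$ is $\lim_j\mu_j=\rho_1$. ∎

### D. The Barrier Test

**Theorem 1.** Under A1–A3, the following are equivalent.

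(a) Every barrier is constant.

(b) Property (P) holds.

(c) For every $T>0$, every initial law and every PDF $\rho_1$, some controlled process has $x_T\sim\rho_1$.

(d) For every $T>0$ and all PDFs $\rho_0,\rho_1$, some Borel feedback $u(t,x)$, bounded on $[0,T']\times\mathbb R^n$ for each $T'<T$, makes the state PDF started at $\rho_0$ converge to $\rho_1$ in $L^1$ as $t\uparrow T$.

(e) For every $T>0$, the pairs $(\rho_0,\rho_1)$ for which the CASBP has finite value are $L^1$-dense among all pairs of PDFs.

*Proof.* Proposition 2 gives (a)⇒(b).

Assume (b). By (3), we can choose the times $t_j$ so that
$$\|\rho_1P_h-\rho_1\|_0\le2^{-j}\qquad\text{for }0\le h\le T-t_j,\ j\ge1.$$
Run the recursion with $\nu_j=\rho_1$. At stage $j$, use Proposition 3 with $\varepsilon=2^{-j}$. Then (8) gives $\pi_{j+1}\le2^{-j}$ for $j\ge1$, and Proposition 4 gives (c).

This control is bounded on each $[0,T']$. For $t\in[t_j,t_{j+1}]$ and $j\ge1$, the law of $x_t$ is within $2\pi_j$ of $\mu_jP_{t-t_j}$, and hence within $4\pi_j+2^{-j}$ of $\rho_1$. Lemma 3 now gives (d).

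For (e), approximate $\rho_0$ by a compactly supported PDF. Coast until time $T-h$, and apply Proposition 3 with $\beta=\rho_1$. By (3), the terminal PDF is close to $\rho_1$ when $h,\varepsilon$ are small. The control is bounded, so the cost is finite by Lemma 1.

Conversely, let $H$ be a nonconstant barrier. There are PDFs $\rho_0,\rho_1$ and a horizon $T>0$ with $\int H\rho_1>\int H\rho_0+T$. This strict inequality persists on an $L^1$-neighborhood of the pair. Proposition 1 then rules out each of (c), (d) and (e). ∎

The test becomes explicit in two settings. In the first, the noise plays no role.

**Corollary 1 (Lipschitz drift).** Let $f$ be globally Lipschitz, $g$ constant and $\sigma$ bounded. Then (a)–(e) hold if and only if, for every $\delta>0$, bounded inputs can steer $\dot x=f(x)+gu$ from any point to within $\delta$ of any other in time at most $\delta$. For linear systems this is Kalman's rank condition.

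*Proof.* Drive the noisy and noise-free systems from the same point with the same realization of the input. By Grönwall's inequality, they differ on $[0,\delta]$ by at most $e^{C\delta}\sup_{t\le\delta}|\int_0^t\sigma\,dw|$. This is $O(\sqrt\delta)$ in $L^2$, uniformly over controls.

If (P) holds, freeze a successful realization on which this difference is small. It gives the required deterministic input. For the converse, cover $D$ by finitely many neighborhoods, on each of which one deterministic input works with a much smaller $\delta$. ∎

In the second setting, the answer is an integrability condition.

**Corollary 2 (One unactuated coordinate).** Let $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$, let $g=\binom{0}{I}$, and let $\Sigma_{11}$ be bounded. Put
$$F_\pm(y):=\sup_z\max\{\pm f_1(y,z),0\}.$$
Then (a)–(e) hold if and only if neither $F_+$ nor $F_-$ is integrable on any nonempty open interval.

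*Proof.* The barriers are the bounded functions $H(y)$ satisfying

$$\tfrac12\Sigma_{11}(\cdot,z)H''+f_1(\cdot,z)H'\le1\qquad\text{for every }z. \tag{9}$$

Suppose $F_+$ is integrable on an interval. Take a bump function $\chi\ge0$ supported there, and set $H'=\varepsilon\chi\exp(-\frac2{c_2}\int^yF_+)$. The left side of (9) is at most $C\varepsilon$, so $H$ is a nonconstant barrier for small $\varepsilon$. The case of $F_-$ is symmetric.

Conversely, let $H$ be a nonconstant barrier. Applying an integrating factor to (9) at $z=0$ shows that $H'$ has locally bounded variation. Hence $\pm H'\ge c>0$ on some bounded interval, for one choice of sign. Take the absolutely continuous part of (9) for a countable dense set of $z$. This gives $cF_\pm\le1+C|H''_{\rm ac}|$ almost everywhere on that interval, so $F_\pm$ is integrable there. ∎

**Remark 1 (Noise can make fast steering possible).** Enumerate the rationals as $r_1,r_2,\dots$. Let $0\le F_k\le8^k$ be smooth, equal to $8^k$ within $2^{-k}$ of $r_k$, and zero beyond twice that distance. Let $\chi\ge0$ be a bump function supported in $[-1,1]$ with maximum $1$. Take $n=2$, $\sigma=I$, $f_2=0$, and
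$$f_1(y,z)=\sum_kF_k(y)\big(\chi(z-8^k)-\chi(z+8^k)\big).$$
This drift is smooth and grows at most linearly. The functions $F_\pm=\sup_kF_k$ are nowhere locally integrable, so (a)–(e) hold. They are also finite almost everywhere. The noise-free system therefore needs time at least $\int_0^1(1+F_+)^{-1}dy>0$ to go from $y=0$ to $y=1$.

## IV. Solvability of the CASBP

The controls in Theorem 1(c) may have infinite mean energy. In Secs. IV-A to IV-D we assume A4 and show that the same recursion has finite cost when points can be steered at polynomial cost and the target is regular. Sec. IV-E explains why regularity is needed.

### A. The Bracket Condition

Let $\mathcal C$ be the smallest set of tame vector fields that contains the columns $g_1,\dots,g_m$ of $g$ and their negatives, and is closed under the following rules.

- **R1.** If $v,v'\in\mathcal C$ and $a,a'\ge0$ are tame functions, then $av+a'v'\in\mathcal C$.
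- **R2.** If $\pm v,\pm v'\in\mathcal C$, then $[v,v']\in\mathcal C$.
- **R3.** Let $\pm v\in\mathcal C$, and suppose $v$ has a global flow $\Theta_a(x)$ that is tame in $(a,x)$. Let $E\subset\mathcal C$ be a linear space of constant fields, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Put
$$f_a:=(L\Theta_{-a})\circ\Theta_a,\qquad\sigma_a:=\big((D\Theta_{-a})\sigma\big)\circ\Theta_a .$$
If $b$ is tame and there are $C,N,d,d'>0$ such that
$$|a^{-d}\Pi f_a(x)-b(x)|+a^{-d}|\Pi\sigma_a(x)|^2\le C(1+|x|)^Na^{-d'} \tag{10}$$
for all $x$ and all $a\ge1$, then $b\in\mathcal C$.

For constant $v$, we have $f_a(x)=f(x+av)$ and $\sigma_a(x)=\sigma(x+av)$. Rule R3 then says that the leading term of the drift far along $v$ is an available direction, provided that it outgrows the noise variance.

**Definition 2 (Bracket condition).** The *bracket condition* holds if $\mathcal C$ contains every constant vector field.

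**Definition 3 (Regular PDF).** A smooth PDF $\rho$ is *regular* if, for every multi-index $\mathbf i$ and every $p\ge1$,
$$\int_{\{\rho>0\}}\big(|x|+|\partial^{\mathbf i}\rho|/\rho\big)^p\rho\,dx<\infty.$$

Finite Gaussian mixtures are regular. So is the PDF proportional to $\exp(-1/(1-|x|^2))$ on the unit ball and zero outside it.

### B. Steering Points at Polynomial Cost

Let $R$ be a large parameter. A quantity is *polynomial* if it is $O(R^N)$ for some $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(R^{-p})$ for every $p$, uniformly in the initial state and parameters.

An $R$-dependent family of moves $x\mapsto y$ is *executable* if the following holds. For every $k$ there is an $N$ such that, for large $R$, maneuvers with duration at most $R^{-k}$ and $|u|\le R^N$ bring $x$ within $R^{-k}$ of $y$ w.o.p.

A tame field $v$ is *fast* if, for some $k_0$, the moves along its flow
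$$x\mapsto e^{sv}x,\qquad|x|\le R,\quad0\le s\le R^{-k_0},$$
are executable.

We use two observations repeatedly. First, $R$ may be replaced by any fixed power of $R$. Second, polynomially many maneuvers may be concatenated. Each starts from the actual current state, and the sequence stops at the first failure. By a union bound, all succeed w.o.p.

**Lemma 5 (Euler steps).** Let $b$ be tame. Suppose that for every $k$ there are a step size $s=R^{-l}$ with $l\ge k$, and maneuvers from $|x|\le2R$, with the following properties. Their controls are polynomially bounded, their duration is at most $sR^{-k}$, and w.o.p. they end at

$$x+sb(x)+\xi+e,\qquad|e|\le sR^{-k}. \tag{11}$$

Here $\xi$ is a stochastic integral over the maneuver whose quadratic variation is surely at most $sR^{-k}$. Then $b$ is fast.

*Proof.* Choose $k_0\ge0$ with $|b|+|Db|\le R^{k_0}$ on the ball of radius $2R$. Given $|x|\le R$ and $t\le R^{-k_0}$, concatenate $\lfloor t/s\rfloor$ steps, stopping if an iterate leaves that ball. The total duration is at most $R^{-k}$.

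The terms $\xi$ accumulate to a continuous martingale with quadratic variation at most $R^{-k}$. By the exponential martingale inequality, its supremum is at most $R^{-k/3}$ w.o.p. Since $tR^{k_0}\le1$, the discrete Grönwall inequality bounds the distance from the flow of $b$ by $C(R^{-k/3}+R^{k_0-k})$. For large $k$ the iterates therefore stay in the ball, and any prescribed polynomial accuracy is attained. ∎

**Proposition 5.** Every field in $\mathcal C$ is fast. Under the bracket condition, the moves $x\mapsto y$ with $|x|,|y|\le R$ are executable.

*Proof.* We show that the fast fields include $\pm g_i$ and are closed under R1–R3.

*A short-time expansion.* Apply a constant input $c$ from a point $z$, with $|c|$ and $|z|$ polynomial. Let $\Phi$ have polynomially bounded derivatives up to order three on the unit ball around $z$. Let $h$ be a sufficiently large negative power of $R$, and let $\tau_*$ be the exit time from the ball of radius $h^{1/3}$ around $z$. The exponential martingale inequality gives $\tau_*>h$ w.o.p. By Itô's formula, w.o.p.,

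$$\Phi(x_h)=\Phi(z)+hL_c\Phi(z)+\xi+O(h^{5/4}),\qquad\xi:=\int_0^{h\wedge\tau_*}(D\Phi)\sigma\,dw. \tag{12}$$

The integrand of $\xi$ stays within distance $1$ of its value at $z$.

*Input fields.* Use (12) with $\Phi(x)=x$ and $c=\pm ae_i$, where $e_i$ is the $i$th coordinate vector. Put $s:=ah$. The displacement is $\pm sg_i(x)+\xi+hf(x)+O(h^{5/4})$. The duration, the last two terms, and the quadratic variation of $\xi$ are at most $sR^N/a$, with $N$ independent of $a$ and $h$. Choose first $a$ as a large power of $R$, and then $h$ small. Lemma 5 applies.

*Rules R1 and R2.* For some $N$, Taylor expansion gives
$$e^{sa(x)v}e^{sa'(x)v'}x=x+s(av+a'v')(x)+O(R^Ns^2),$$
$$e^{-\sqrt s\,v'}e^{-\sqrt s\,v}e^{\sqrt s\,v'}e^{\sqrt s\,v}x=x+s[v,v'](x)+O(R^Ns^{3/2}).$$
If the fields being followed are fast and $s$ is a large negative power of $R$, each of these flows is executable. Lemma 5 applies with $\xi=0$.

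*Long flows.* Let $\pm v$ be fast, with tame flow $\Theta$. We claim that the moves $x\mapsto\Theta_a(x)$, $|x|,|a|\le R$, are executable. The trajectory stays in a ball of polynomial radius, so it splits into polynomially many executable short flows. The error made in each is amplified at most polynomially by the remaining flow, because $\Theta$ is tame. Executing the pieces accurately enough proves the claim. In particular, if $E$ is a linear space of fast constant fields, translations of polynomial size along $E$ are executable, one basis direction at a time.

*Rule R3.* Let $a$ be a power of $R$. Starting from $|x|\le2R$, perform four stages:

1. Execute $\Theta_a$.
2. Coast for time $h$.
3. Execute $\Theta_{-a}$.
4. Cancel the $E$-component of the net displacement by a translation.

Carry out stages 1, 3 and 4 with error and duration at most $h^2$. By (12) with $\Phi=\Theta_{-a}$, the net displacement is, w.o.p.,
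$$h\,\Pi f_a(x)+\Pi\xi+O(h^{5/4}).$$
The quadratic variation of $\Pi\xi$ is at most $Ch(1+|\Pi\sigma_a(x)|^2)$, where we set $\xi=0$ if stage 1 fails.

Put $s:=a^dh$. The duration is at most $2sa^{-d}$. By (10), the hypotheses of Lemma 5 hold if we choose first $a$ large and then $h$ small. Thus $b$ is fast.

The last assertion of the proposition follows from the claim on long flows, with $E=\mathbb R^n$. ∎

### C. From Points to Densities

The next result is a quantitative form of Proposition 3. It is essential that the exponent $M$ does not depend on $\varepsilon$.

**Proposition 6.** Assume the bracket condition. There is an integer $M\ge2$ such that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For $0<h\le1$ and laws $\alpha,\beta$ with $\|\alpha+\beta\|_M<\infty$, some control on $[0,h]$ steers $\alpha$ to a law $\gamma$ with

$$\|\gamma-\beta P_h\|_M\le\varepsilon\|\alpha+\beta\|_M,\qquad\mathbb E\int_0^h|u|^2dt\le C_\varepsilon h^{-M}\|\alpha+\beta\|_M. \tag{13}$$

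*Proof.* Fix $k\ge N_0+2$ such that $|\nabla V|\le R^k$ on the ball of radius $R+1$ for large $R$. Let $N\ge1$ be an integer exponent supplied by Proposition 5 for this $k$, and put $M:=2N$.

Given the initial state $x$, draw $y\sim\beta$ independently and set
$$R:=\big\lceil A\,(V(x)+V(y))/h\big\rceil ,$$
where $A$ is a large constant. Execute $x\mapsto y$, and coast from the end $\tau$ of the maneuver until time $h$. The energy is at most $R^M$. Once $A$ is fixed, this gives the second inequality in (13).

Condition on $x,y$. We must bound the expected $\|\cdot\|_M$ norm of
$$\Xi:=P_{h-\tau}(x_\tau,\cdot)-P_h(y,\cdot).$$
On the event $S:=\{|x_\tau-y|\le R^{-k}\}$ we have $V(x_\tau)\le2V(y)$, and (4) gives $\|\Xi\|_0\le C/R$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\|\Xi\|_M\le\|\Xi\|_0^{1/2}\|\Xi\|_{2M}^{1/2}\le CR^{-1/2}V(y)^M\quad\text{on }S.$$
For the complement, Lemma 1 with $U=R^N$ gives
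$$\mathbb E\big[1_{S^c}\|\Xi\|_M\big]\le C\,\mathbb P(S^c)^{1/2}R^{NM}\le CR^{-1/2},$$
since $S$ holds w.o.p. Averaging over $x,y$ yields $\|\gamma-\beta P_h\|_M\le CA^{-1/2}\|\beta\|_M$. It remains to take $A$ large. ∎

The choice $\nu_j=\rho_1$ in Theorem 1 flags too many paths to offset the factor $h^{-M}$. We replace it by an approximate solution of the Fokker–Planck equation run backward from $\rho_1$.

**Proposition 7.** Let $\rho_1$ be regular, and let $K,M\ge2$ be integers. There are laws $\nu^\tau$, $0<\tau\le1$, bounded in $\|\cdot\|_M$, such that
$$\lim_{\tau\downarrow0}\|\nu^\tau-\rho_1\|_0=0,\qquad\|\nu^\tau P_{\tau/2}-\nu^{\tau/2}\|_M\le C\tau^K.$$

*Proof.* The derivatives of $\rho_1$ vanish almost everywhere on $\{\rho_1=0\}$. Regularity thus makes all of them integrable against every power of $V$. By a cutoff argument, (2) holds in $\|\cdot\|_M$ for each $(L^*)^i\rho_1$. Put
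$$\varrho_\tau:=\sum_{i=0}^{K-1}\frac{(-\tau)^i}{i!}(L^*)^i\rho_1 .$$
Then $\int\varrho_\tau=1$, and
$$(\partial_\tau+L^*)\varrho_\tau=\frac{(-\tau)^{K-1}}{(K-1)!}(L^*)^K\rho_1 .$$
Differentiating $s\mapsto\varrho_{\tau/2+s}P_s$ and integrating over $[0,\tau/2]$ gives
$$\|\varrho_\tau P_{\tau/2}-\varrho_{\tau/2}\|_M\le C\tau^K.$$

It remains to restore positivity. Let $\Lambda:=\sum_{i=1}^{K-1}|(L^*)^i\rho_1|/\rho_1$ on $\{\rho_1>0\}$, and $\Lambda:=0$ elsewhere. Almost everywhere, the negative part of $\varrho_\tau$ satisfies
$$\varrho_\tau^-\le\rho_1(\tau\Lambda-1)^+\le\tau^K\Lambda^K\rho_1 .$$
By regularity and A4, $\|\varrho_\tau^-\|_M\le C\tau^K$. Hence $\nu^\tau:=\varrho_\tau^+/\int\varrho_\tau^+$ satisfies $\|\nu^\tau-\varrho_\tau\|_M\le C\tau^K$, and the claims follow. ∎

### D. Existence and Uniqueness of the Optimal Feedback

Passing from feasibility to optimality is a standard convexity argument in stochastic optimal transport; compare [17]. We include it because $g$ may be singular. It does not use A4.

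**Proposition 8.** If the CASBP has finite value, it has a unique optimal path law. The optimal control is a feedback $u_t=u_{\rm opt}(t,x_t)$.

*Proof.* Put $G:=\Sigma^{-1/2}g$, which is bounded. Condition $u_t$ on the past of $x$, and remove its component in $\ker G$. This preserves the path law, and it strictly lowers the cost unless it leaves $u$ unchanged. By Lemma 4, the problem is therefore to minimize, over finite-entropy laws with the given endpoints,
$$J(\mathbb P):=\mathbb E_{\mathbb P}\int_0^T\Big(q+\tfrac12|G^\dagger\theta|^2\Big)dt .$$
Here $G^\dagger$ is the pseudoinverse, and $J:=\infty$ unless $\theta\in\operatorname{range}G$ almost everywhere. Equivalently,

$$J(\mathbb P)=\sup_\eta\ \mathbb E_{\mathbb P}\Big[\int_0^T\Big(q-\tfrac12|G^\top\eta|^2\Big)dt+\int_0^T\langle\eta,dB\rangle\Big], \tag{14}$$

where $\eta$ ranges over bounded predictable processes.

*Existence.* A minimizing sequence has bounded entropy. Along a subsequence, its densities converge weakly in $L^1(\mathbb Q)$ to that of a finite-entropy law with the same endpoints. The variable $\int\langle\eta,dB\rangle$ has all exponential moments under $\mathbb Q$. By the entropy bound it is uniformly integrable along the sequence, so its expectations converge. Since $q\ge0$, (14) shows that the limit is a minimizer.

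*Uniqueness.* Let two minimizers have density processes $Z^i$ and drifts $\theta^i$. Their average has drift $(Z^1\theta^1+Z^2\theta^2)/(Z^1+Z^2)$. Strict convexity forces $\theta^1=\theta^2$ wherever $Z^1Z^2>0$. Thus $Z^1=Z^2$ until one of them vanishes. At that time both vanish, and they stay zero.

*Feedback form.* Run the optimal process until a fixed time $t$. Draw a fresh past from its conditional law given $x_t$, and continue with the optimal control evaluated on that past. The endpoints and the cost are unchanged, so by uniqueness the path law is unchanged. Hence the optimal law is Markov. For almost every $t$, the $L^1$ limit
$$\theta_t=\lim_{h\downarrow0}h^{-1}\mathbb E\big[B_{t+h}-B_t\mid x_s,\ s\le t\big]$$
is then a function of $x_t$. So is $u_t=G^\dagger\theta_t$. ∎

**Theorem 2.** Assume A1–A4 and the bracket condition. Let $T>0$, let $\rho_0$ be a law with finite moments of all orders, and let $\rho_1$ be a regular PDF. Then the CASBP has finite value and a unique optimal path law, and this law is generated by a state feedback.

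*Proof.* Coasting preserves finiteness of moments, so we may assume $T\le1$. Take $M$ from Proposition 6, and put $K:=M+1$ and $\varepsilon:=2^{-K-1}$. Run the correction recursion with
$$t_j:=(1-2^{-j})T,\qquad\nu_j:=\nu^{T-t_j},$$
using Proposition 7 for the reference laws and Proposition 6 for the flagged paths.

Let $\Delta_j:=\|\mu_j-\nu_j\|_M=\pi_j\|\alpha_j+\beta_j\|_M$. Then $\Delta_0<\infty$. By (8), (13) and Proposition 7,
$$\Delta_{j+1}\le2^{-K-1}\Delta_j+C2^{-jK}.$$
Hence $\pi_j\le\Delta_j\le C2^{-jK}$, and Proposition 4 gives $x_T\sim\rho_1$. By (13),
$$\mathbb E\int_0^T|u|^2dt\le C_\varepsilon\sum_jh_j^{-M}\Delta_j\le C\sum_j2^{-j}<\infty .$$
The state cost is finite by Lemma 1(ii). Proposition 8 completes the proof. ∎

### E. Underactuation Requires Regular Targets

The following result needs only A1–A3.

**Theorem 3.** Suppose $\operatorname{rank}g<n$ on a nonempty open set $O$, and let $0<\kappa<1/2$. There is a $\kappa$-Hölder function $\phi$, with compact support in $O$ and zero integral, that has the following property. If $\bar\rho$ is a PDF that is continuous and positive on $O$, then $\bar\rho+\varepsilon\phi$ is a PDF for all small $\varepsilon$. For all but at most one such $\varepsilon$, it cannot be reached with finite mean energy from any initial law over any horizon.

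*Proof.* The strategy is to test the terminal law against oscillations that the input barely affects.

Fix a closed cube $D\subset O$. Let $\chi\ne0$ be an even bump function supported in the interior of the translate of $D$ centered at the origin. Divide $D$ into $k^n$ equal cubes with centers $z_i$, and choose unit vectors $v_i$ with $g(z_i)^\top v_i=0$. Define
$$\Gamma_k(s,x):=\sum_i\chi\big(k(x-z_i)\big)\sin\big(k^2\langle v_i,x-z_i\rangle\big)\,e^{-k^4s\langle v_i,\Sigma(z_i)v_i\rangle/2}.$$
On the $i$th cube, both $\Sigma(x)-\Sigma(z_i)$ and $g(x)^\top v_i$ are $O(1/k)$. Direct differentiation therefore gives
$$|(L-\partial_s)\Gamma_k|\le Ck^3e^{-c_2k^4s/2},\qquad|g^\top\nabla\Gamma_k|\le Ck\,e^{-c_2k^4s/2}.$$
Apply Itô's formula to $\Gamma_k(T-t,x_t)$, and use the Cauchy–Schwarz inequality on the control term:
$$|\mathbb E\,\Gamma_k(0,x_T)|\le Ce^{-c_2k^4T/2}+\frac Ck\Big(1+\Big(\mathbb E\int_0^T|u|^2dt\Big)^{1/2}\Big).$$
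Thus $\ell_k(\rho):=k\int\Gamma_k(0,x)\rho(x)\,dx$ is bounded in $k$ whenever $\rho$ is reachable with finite mean energy.

Consider the Banach space of $\kappa$-Hölder functions with support in $D$ and zero integral. It contains $\Gamma_k(0,\cdot)$, with norm $O(k^{2\kappa})$. Moreover $\int\Gamma_k(0,\cdot)^2\to\frac12\int\chi^2>0$. The norm of $\ell_k$ on this space is therefore at least $ck^{1-2\kappa}$ for large $k$.

By the uniform boundedness principle, $\ell_k(\phi)$ is unbounded for some $\phi$ in the space. Then $\ell_k(\bar\rho+\varepsilon\phi)$ is bounded for at most one $\varepsilon$. ∎

## V. Examples

In the first three examples, $\sigma$ is any bounded tame coefficient satisfying A2.

**Strict-feedback systems.** Assume A1 and A4, let $g=e_n$, and let
$$f_i=x_{i+1}+\phi_i(x_1,\dots,x_i),\qquad i<n.$$
Suppose $E=\operatorname{span}(e_{i+1},\dots,e_n)$ lies in $\mathcal C$. Rule R3 with $v=\pm e_{i+1}$ and $d=1$ gives $\pm e_i\in\mathcal C$. By induction, the bracket condition holds.

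This class includes the cubic spring-mass-damper of [1], with $f=(x_2,\,-x_1^3-x_2)$, $g=e_2$, $\sigma=I$ and quadratic $q$. There A1 holds with $V=(4+x_1^4+2x_2^2)^{1/2}$. On $\mathbb R^2$, that system therefore has a unique optimal feedback between any two finite Gaussian mixtures.

**Unicycle with inertia.** Let $f=(x_4\cos x_3,\,x_4\sin x_3,\,x_5,\,0,\,0)$ and $g=(e_4,e_5)$. The linearization at rest is not controllable. Rule R3 gives $\pm e_3$ and $\pm(\cos x_3\,e_1+\sin x_3\,e_2)$. Rule R2 gives $\pm(-\sin x_3\,e_1+\cos x_3\,e_2)$. Every tame function is a difference of nonnegative tame functions, so R1 gives $\pm e_1$ and $\pm e_2$. Theorem 2 applies.

**Rigid body with two torques.** Let $f=(k_1x_2x_3,\,k_2x_3x_1,\,k_3x_1x_2)$ with $k_1+k_2+k_3=0$ and $k_3\ne0$, and let $g=(e_1,e_2)$. Since $\langle x,f\rangle=0$, A1 holds with $V=2\sqrt{1+|x|^2}$. Rule R3 with $v=e_1\pm e_2$ and $d=2$ gives $\pm k_3e_3$. Theorem 2 applies.

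**The noise term in (10) cannot be dropped.** Consider the double integrator
$$dx_1=x_2\,dt+\sqrt{1+x_2^2}\,dw_1,\qquad dx_2=u\,dt+dw_2 .$$
Letting $z\to\infty$ in (9) shows that every barrier is concave, and hence constant. So (a)–(e) of Theorem 1 hold.

Now take a compactly supported initial law and a control with finite mean energy. A Girsanov transformation with the bounded drift $x_2/\sqrt{1+x_2^2}$ makes $x_1$ a local martingale under an equivalent measure. The density of this measure is square integrable, and $\mathbb E\int(1+x_2^2)dt<\infty$. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, $x_1$ is a true martingale under the new measure. It cannot pass from $\{x_1<0\}$ to $\{x_1>0\}$ with probability one. Thus some regular endpoints can be joined only with infinite mean energy.

**Truncating the domain can destroy feasibility.** The computations in [1] use the box $[-1,1]^2$ and $T=1$, with boundary conditions that are not specified. Suppose the walls are reflecting, and put $\omega(t):=\mathbb E\cos(\pi x_1(t))$. Since $|x_2|\le1$, every control gives
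$$\dot\omega\le-\tfrac{\pi^2}{2}\,\omega+\pi\sqrt{1-\omega^2}.$$
The right side is below $-0.4$ when $\omega\ge0.6$. Hence $\omega(1)\le0.6$ for every initial law. The second target in [1] requires
$$\omega(1)\approx\tfrac13e^{-\pi^2/80}\big(1+2\cos(0.3\pi)\big)\approx0.641,$$
where renormalization to the box changes the value by less than $10^{-3}$. This target is unreachable in the reflecting box, although the same Gaussian mixture is reachable on $\mathbb R^2$.

## VI. Conclusions

For a nonlinear control-affine diffusion with nondegenerate noise, exact steering between all densities over all horizons is decided by one linear system of differential relations: every bounded solution of $g^\top\nabla H=0$, $LH\le1$ must be constant. Finite mean energy is a strictly stronger requirement. A bracket condition secures it for regular targets and yields a unique optimal feedback, while underactuation always excludes some Hölder targets. The bracket condition is only shown to be sufficient, and we have not identified the least regularity that a given system demands of its target. We have also not addressed smoothness of the optimal feedback or convergence of the recursion in [1].
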